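\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\Any}{Anytime}
\DeclareMathOperator{\Fix}{Fixed}
\DeclareMathOperator{\KL}{KL}

\title{Optimal anytime regret with many experts and partial feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

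\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, an algorithm that is not told the time horizon can match the optimal fixed-time regret to leading order when there are many experts. Under bandit feedback, the standard anytime guarantee is worse than the fixed-time guarantee by a factor $\sqrt2$. It was not known whether any such loss is necessary.

We prove that the whole factor is necessary. For $K$-armed bandits with $N$ experts, the minimax anytime regret is $(1+o(1))\sqrt{(K-1)\,t\ln(N/K)}$ as $N\to\infty$, which is $\sqrt2$ times the minimax fixed-time regret. For an undirected feedback graph with independence number $\alpha$, the coefficient $K-1$ becomes a number between $\alpha-1$ and $\alpha-\frac12$. It equals $\alpha-\frac12$ whenever deleting some edge increases $\alpha$. Consequently, ignorance of the horizon is asymptotically free if and only if the graph is complete. The lower bounds use oblivious adversaries and rest on a sharp tradeoff between the cost of exploring and the delay in detecting a change.
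\end{abstract}

\section{Introduction}

We study prediction with expert advice when only some of the costs are observed. There are $K$ arms and $N$ experts. In every round, each expert recommends an arm, an adversary assigns each arm a cost in $[0,1]$, and the algorithm plays one arm. With \emph{full feedback} the algorithm then sees all the costs. With \emph{bandit feedback} it sees only the cost that it paid. This second model, due to Auer et al.~\cite{ACFS}, is also called the adversarial contextual bandit problem. The \emph{feedback graphs} of Mannor and Shamir~\cite{MS} lie between the two: playing an arm reveals its own cost and those of its neighbours. In all cases the algorithm wants small \emph{regret}, which is its expected total cost minus the total cost of the best expert.

With full feedback and a known horizon $T$, exponential weights has regret $\sqrt{(T/2)\ln N}$, and the constant is optimal for large $N$ and $T$~\cite{CBL}. In the \emph{anytime setting} the algorithm is given no horizon, and its guarantee must hold at every time $t$. Decreasing step sizes then give $\sqrt{t\ln N}$, which is larger by a factor $\sqrt2$. Harvey, Liaw, Perkins and Randhawa~\cite{HLPR} found the optimal anytime regret for two experts, which strictly exceeds the fixed-time value. They conjectured that the difference disappears as $N\to\infty$, and evidence in continuous time was given in~\cite{HLP}. Cai et al.~\cite{Cai} recently gave an anytime algorithm with regret $(1+o(1))\sqrt{(t/2)\ln N}$. So with full feedback the factor $\sqrt2$ can be removed.

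The same factor appears under bandit feedback. The textbook bounds for the algorithm Exp4 are $\sqrt{2KT\ln N}$ with a known horizon and $2\sqrt{Kt\ln N}$ without one~\cite[Theorem 4.2]{BC}. The known lower bounds determine only the order of growth, so they do not separate the two settings.

\paragraph{Results and techniques.}
We determine the optimal anytime regret with many experts in the models below. Here $\alpha$ is the independence number of the feedback graph, $L=\ln(N/\alpha)$, and factors $1+o(1)$ are omitted. The first row was already known.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
Feedback & Fixed time & Anytime & Ratio\\\hline
Full & $\sqrt{TL/2}$ & $\sqrt{tL/2}$ & $1$\\
$\alpha$ disjoint cliques of size at least $2$ & $\sqrt{\alpha TL/2}$ & $\sqrt{(\alpha-1/2)\,tL}$ & $\sqrt{2-1/\alpha}$\\
Bandit & $\sqrt{(K-1)TL/2}$ & $\sqrt{(K-1)\,tL}$ & $\sqrt2$
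\end{tabular}
\end{center}
Thus no bandit algorithm can save any part of the factor $\sqrt2$, even with two arms. We also show that the analogue of the conjecture of~\cite{HLPR} fails for every undirected feedback graph other than the complete graph.

Our main contribution is the anytime lower bound. The adversary arranges that an excellent expert might emerge at any moment. An anytime algorithm must keep paying to look for that expert, and we compute the price exactly. The upper bound for graphs runs several step sizes at once. It separates the cost of learning, which can be tuned to each horizon, from the cost of exploring, which cannot.

\paragraph{Application.}
Mannor and Shamir also considered a model without advice, in which the graph changes from round to round. Section~\ref{sec:app} gives the leading constants of the minimax regret in that model, with and without a known horizon.

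\paragraph{Related work.}
For bandits with expert advice, Kale~\cite{Kale} proved the upper bound $O(\sqrt{KT\ln(N/K)})$. Lower bounds of the same order were proved for restricted algorithms in~\cite{CEEO,Ito}, and for all algorithms against an adaptive adversary by Chase, Ito and Mehalel~\cite{CIM}. Analogous rates for feedback graphs appear in~\cite{EECC,CHZ}.

Our adversary combines a safe arm with one good expert planted among random ones, as in~\cite{Ito,CIM}. Up to constant factors, tradeoffs between the regret to a safe arm and the regret to other arms appear in Lattimore~\cite{Lat}. Garivier and Moulines~\cite{GM} use a change at an unknown time to force exploration. The truncation of likelihood ratios in Section~\ref{sec:hide} comes from the theory of channel resolvability~\cite{HV}.

Our algorithm uses the information-theoretic analysis of Thompson sampling~\cite{RV}, with its versions for graphs~\cite{LZS} and for the square-root potential~\cite{LS19}. We convert that analysis into a worst-case algorithm by the minimax method of~\cite{LS20,LG,XZ}, and we change step sizes by the stabilization of~\cite{FHPF}. The fixed-time and bandit upper bounds are fairly direct uses of these tools. For complete graphs our anytime upper bound recovers the leading term of~\cite{Cai}.

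\section{Discussion of results and techniques}

\subsection{Formal problem statement}

Let $G$ be an undirected graph on the set of arms $[K]$, where $K\ge2$, and let $\alpha$ be its independence number. Write $\Gamma(a)$ for the set consisting of $a$ and its neighbours. The complete graph gives full feedback, and the graph without edges gives bandit feedback.

An adversary $\cB$ fixes in advance the advice $e_t\in[K]^N$ and the costs $\ell_t\in[0,1]^K$ for all $t\ge1$. At time $t$, a randomized algorithm $\cA$ sees $e_t$, plays any arm $A_t$, and observes $\ell_t(a)$ for all $a\in\Gamma(A_t)$. Its regret is
\[
\Reg(t,\cA,\cB)=\E\Big[\sum_{s=1}^t\ell_s(A_s)\Big]-\min_{i\in[N]}\sum_{s=1}^t\ell_s(e_{s,i}).
\]
The normalized minimax regrets in the two settings are
\[
\Any(G,N)=\inf_{\cA}\sup_{\cB}\sup_{t\ge1}\frac{\Reg(t,\cA,\cB)}{\sqrt t},
\qquad
\Fix(G,N)=\limsup_{T\to\infty}\,\inf_{\cA}\sup_{\cB}\frac{\Reg(T,\cA,\cB)}{\sqrt T}.
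\]
Set $L=\ln(N/\alpha)$. The notation $o(1)$ refers to an arbitrary sequence of pairs $(G,N)$ with
\begin{equation}\label{eq:regime}
N\to\infty\qquad\text{and}\qquad L/\ln\ln N\to\infty .
\end{equation}
This covers every fixed graph, and it allows $\alpha$ to be as large as $N/(\ln N)^{\omega(1)}$.

\subsection{Statement of results}

An edge is \emph{critical} if deleting it increases the independence number. We call $G$ \emph{paired} if it has an induced matching with $\alpha$ edges. The edges of such a matching are critical. Disjoint unions of cliques of size at least two are paired, and odd cycles give further examples with critical edges.

\begin{theorem}[Main result]\label{thm:main}
For all feedback graphs,
\[
(1-o(1))\sqrt{(\alpha-1)L}~\le~\Any(G,N)~\le~(1+o(1))\sqrt{(\alpha-\tfrac12)L}.
\]
Both ends are attained.
\begin{enumerate}[label=(\alph*),noitemsep]
\item With bandit feedback, $\Any(G,N)=(1+o(1))\sqrt{(K-1)L}$.
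\item If $G$ has a critical edge, then $\Any(G,N)=(1+o(1))\sqrt{(\alpha-\frac12)L}$.
\end{enumerate}
\end{theorem}

To measure the price of an unknown horizon we also need the fixed-time values. They follow from the same lemmas.

\begin{theorem}\label{thm:fixed}
For all feedback graphs,
\[
(1-o(1))\sqrt{(\alpha-1)L/2}~\le~\Fix(G,N)~\le~(1+o(1))\sqrt{\alpha L/2}.
\]
The lower bound is attained with bandit feedback, and the upper bound is attained by paired graphs. If every arm is non-adjacent to at most one other arm, then $\Fix(G,N)^2\le(0.975+o(1))L$.
\end{theorem}

The upper bounds in both theorems are proved in Section~\ref{sec:ub}, and the lower bounds in Sections~\ref{sec:lb} and~\ref{sec:hide}.

\begin{corollary}
The ratio $\Any(G,N)/\Fix(G,N)$ is $\sqrt2+o(1)$ with bandit feedback, and also whenever $\alpha\to\infty$. It is $\sqrt{2-1/\alpha}+o(1)$ for paired graphs, and in particular $1+o(1)$ for complete graphs. For all graphs that are not complete it is at least $1.01-o(1)$.
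\end{corollary}
\begin{proof}
Only the last claim needs an argument. The squared ratio is at least $4/3-o(1)$ if $\alpha\ge3$, and at least $3/2-o(1)$ if $\alpha=2$ and there is a critical edge. Suppose that $\alpha=2$ and there is no critical edge. If some arm had two non-neighbours, they would be joined by an edge, and that edge would be critical. So the last part of Theorem~\ref{thm:fixed} applies, and the squared ratio is at least $1/0.975-o(1)$.
\end{proof}

\begin{remark}
With bandit feedback we obtain regret at most $\sqrt{(K-1)\,t\ln N}$ for all $K,N\ge2$ and all $t$, with no lower-order term. The lower bounds persist if any initial period is ignored (Theorem~\ref{thm:lb}). For a fixed graph that has edges but no critical edge, we do not determine where in $[\alpha-1,\alpha-\frac12]$ the anytime coefficient lies.
\end{remark}

\subsection{Techniques}

\paragraph{Lower bound.}
Take an independent set consisting of a safe arm and $d=\alpha-1$ risky arms. Normally the risky arms are worse, so observing them costs something. At an unknown time, one random expert may start to predict the rare rounds in which a risky arm is good. The average cost of each risky arm stays the same, so the algorithm notices nothing until it has gathered about $L$ nats of information.

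We show that an algorithm that spends $C$ on exploration during $T$ rounds can be made to lose about $dLT/(8C)$ to such an expert. Let $C(t)$ be its total spending by time $t$ when no change occurs. A guarantee of $c\sqrt t$ leaves only $c\sqrt t-C(t)$ to absorb a change at time $t$. Heuristically, then,
\[
C'(t)~\ge~\frac{dL}{8\,(c\sqrt t-C(t))}.
\]
Trying $C(t)=y\sqrt t$ gives $y(c-y)\ge dL/4$, which requires $c^2\ge dL$. A critical edge supplies two safe arms, on which the adversary simultaneously plays the usual full-feedback strategy. This raises $d$ to $d+\frac12$.

There are two obstacles to getting the constant $1/8$. First, the algorithm sees the advice before choosing what to observe, so it can select informative rounds. Lemma~\ref{lem:hide} shows that this does not lower the detection threshold. Second, an oblivious adversary cannot see when the algorithm explores. Exploring in evenly spaced bursts halves the average detection delay, and this would cancel the entire factor $\sqrt2$. We defeat bursts by randomizing how often the good expert takes a risk. With suitable weights, the expected loss from the delay is bounded below by a quadratic form with a triangular kernel. That kernel is positive definite, so steady exploration is asymptotically best.

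\paragraph{Upper bound.}
We keep several weight vectors over the experts, each with a step size $\eta_k$ suited to a different horizon. A slowly moving master combines them. In each round, vector $k$ is charged $\eta_k/8$ for learning and $(\alpha-1)\max_j\eta_j/8$ for exploration. At time $t$, some vector has used a step size near $c/\sqrt t$ for almost the whole game. The largest step size at time $s$ is about $c/\sqrt s$, and its sum over $s\le t$ is twice as large. The total charge is therefore proportional to $1+2(\alpha-1)$, compared with $\alpha$ for a known horizon.

\subsection{Application}\label{sec:app}

Consider $N$ actions and no advice. Before each round, the algorithm is shown an undirected feedback graph on the actions with independence number at most $\alpha$. The adversary fixes the graphs and costs in advance, and regret is measured against the best action.

\begin{corollary}
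Under~\eqref{eq:regime}, the normalized minimax regret in this model is $(1+o(1))\sqrt{(\alpha-\frac12)L}$ in the anytime setting and $(1+o(1))\sqrt{\alpha L/2}$ in the fixed-time setting.
\end{corollary}
\begin{proof}
For the upper bounds, let expert $i$ always recommend action $i$. The analysis in Section~\ref{sec:ub} uses only the graph of the current round and an upper bound on its independence number.

For the lower bounds, take our problem with $G$ consisting of $\alpha$ disjoint edges. Give action $i$ the cost $\ell_t(e_{t,i})$, and join two actions at time $t$ if their recommendations lie in the same edge of $G$. This graph is a union of at most $\alpha$ cliques. Playing $e_{t,i}$ reveals the costs of all neighbours of $i$. So an algorithm for changing graphs yields one for $G$ with the same regret.
\end{proof}

\subsection{Basic facts}

\begin{fact}[\cite{MS}]\label{fact:ind}
Let $p$ be a distribution on the arms and $P_a=\sum_{b\in\Gamma(a)}p_b$. Then $\sum_{a:\,p_a>0}p_a/P_a\le\alpha$.
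\end{fact}
\begin{proof}
Give each arm an independent exponential clock of rate $p_a$. The arms that ring before all their neighbours form an independent set, and $a$ belongs to it with probability $p_a/P_a$.
\end{proof}

\begin{fact}[Pinsker's and Le Cam's inequalities]\label{fact:pinsker}
If $P,Q$ are distributions on a finite set and $f$ takes values in $[0,1]$, then $(\E_Pf-\E_Qf)^2$ is at most $\frac12\KL(P\|Q)$ and at most $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.
\end{fact}

\begin{fact}[{\cite[proof of Theorem 3.7]{CBL}}]\label{fact:max}
If the variables $\sigma_{s,j}$ are independent and uniform on $\{\pm\frac12\}$, then
\[
\lim_{n\to\infty}\lim_{t\to\infty}\frac{\E\max_{j\le n}\sum_{s\le t}\sigma_{s,j}}{\sqrt{(t/2)\ln n}}=1 .
\]
\end{fact}

\begin{fact}\label{fact:kernel}
Let $0=x_0\le\dots\le x_Q$, let $z>0$, and let $M$ be a positive integer. Let $R$ count the triples $(q,q',m)$ with $0\le q<q'\le Q$, $m\in[M]$ and $x_{q'}-x_q\le mz$. Then
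\[
2R~\ge~\frac{Q^2M^2z}{x_Q+Mz}-(Q+1)M .
\]
\end{fact}
\begin{proof}
For any $x$, at least $(M-|x|/z)_+$ values $m\in[M]$ satisfy $|x|\le mz$. Let $f$ be the sum of the indicators of the intervals $[x_q,x_q+Mz]$. Then
\[
2R+(Q+1)M~\ge~\frac1z\sum_{q,q'=0}^Q\big(Mz-|x_q-x_{q'}|\big)_+~=~\frac1z\int f^2 .
\]
The function $f$ is supported on $[0,x_Q+Mz]$ and has integral $(Q+1)Mz$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Upper bound}\label{sec:ub}

The algorithm uses $m$ \emph{committees}. Each is a list of $n$ experts, repetitions allowed, and every expert sits on some committee. A \emph{state} consists of a vector $y\in(0,\infty)^m$ and strictly positive probability vectors $w_1,\dots,w_m$ on $[n]$. Initially every $y_k$ equals $\sqrt m$ and every $w_k$ is uniform.

Given step sizes $\zeta,\eta_1,\dots,\eta_m>0$, the potential of member $i$ of committee $k$ is
\[
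\Phi_{k,i}(y,w)=\frac{\phi_k(y)-2\sqrt m}{\zeta}+\frac{-\ln(n\,w_{k,i})}{\eta_k},
\qquad\text{where}\quad \phi_k(y)=y_k+\sum_{j=1}^m\frac1{y_j}.
\]
Both numerators are convex and vanish at the initial state. Since $\phi_k\ge2$ and $w_{k,i}\le1$,
\begin{equation}\label{eq:philb}
\Phi_{k,i}~\ge~-\frac{2(\sqrt m-1)}{\zeta}-\frac{\ln n}{\eta_k}.
\end{equation}
Let $\bar\eta=\max_k\eta_k$. Define the charges $c_1,\dots,c_m$ by any one of the following rules that applies.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For any graph, $c_k=(\eta_k+(\alpha-1)\bar\eta)/8$.
\item With bandit feedback, $c_k=(K-1)\bar\eta/8$.
\item If $m=1$ and every arm is non-adjacent to at most one other arm, $c_1=1.95\,\eta_1/8$.
\end{enumerate}
Also let $c^*=\zeta\sqrt m/4$ if $m>1$, and $c^*=0$ if $m=1$.

A \emph{move} is an arm $A$ together with a map from the possible observations $\{0,1\}^{\Gamma(A)}$ to new states $(y',w')$. The next lemma is proved in Section~\ref{sec:step}.

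\begin{lemma}\label{lem:step}
Fix a state, the step sizes and $\eps>0$. Suppose that member $i$ of committee $k$ recommends arm $a_{k,i}$. There is a finitely supported distribution over moves such that, for all $k$, $i$ and $\ell\in\{0,1\}^K$,
\[
\E\big[\ell(A)-\ell(a_{k,i})+\Phi_{k,i}(y',w')-\Phi_{k,i}(y,w)\big]~\le~c_k+c^*+\eps .
\]
\end{lemma}

\subsection{The algorithm and its analysis}

Fix $\eps_0>0$ and step sizes $\eta_{k,t}$ that are non-increasing in $t$. Let $\zeta_t=2/\sqrt t$. At time $t$ the algorithm proceeds as follows. (We make no claim about its running time.)
\begin{enumerate}[noitemsep]
\item Draw a move from Lemma~\ref{lem:step} with $\eps=\eps_02^{-t}$, and play its arm.
\item Round each observed cost independently to $\{0,1\}$, preserving its mean. Pass to the state that the move prescribes.
\item Replace $y$ by $\lambda y+(1-\lambda)(\sqrt m,\dots,\sqrt m)$, where $\lambda=\zeta_{t+1}/\zeta_t$. Replace each $w_k$ by $\lambda_kw_k+(1-\lambda_k)(\frac1n,\dots,\frac1n)$, where $\lambda_k=\eta_{k,t+1}/\eta_{k,t}$.
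\end{enumerate}

\begin{proposition}\label{prop:ub}
Let $c_{k,s}$ be the charge at time $s$. At every time $t$, the regret to each member of committee $k$ is at most
\[
\frac{\ln n}{\eta_{k,t}}+\sum_{s=1}^tc_{k,s}+2\sqrt{mt}\cdot\ind[m>1]+\eps_0 .
\]
\end{proposition}
\begin{proof}
Imagine rounding the unobserved costs too. Averaging over the rounding extends Lemma~\ref{lem:step} to $\ell\in[0,1]^K$. By convexity, the potential after step~3 with the new step sizes is at most the potential before step~3 with the old ones. Sum the lemma over time and apply~\eqref{eq:philb} after step~2 of round $t$. The terms involving $\zeta$ vanish if $m=1$. Otherwise they total at most $2\sqrt m/\zeta_t+\frac{\sqrt m}4\sum_{s\le t}\zeta_s\le2\sqrt{mt}$.
\end{proof}

For example, take bandit feedback, $m=1$, $n=N$ and
\begin{equation}\label{eq:eta}
\eta_{k,t}=2\sqrt{\frac{\ln n}{(K-1)t}}.
\end{equation}
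Since $\sum_{s\le t}s^{-1/2}\le2\sqrt t-1$, a small $\eps_0$ gives regret at most $\sqrt{(K-1)\,t\ln N}$ for every $t$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:fixed}]
Take $\eps_0=1$, and cover the experts by $\alpha$ lists of length $n=\lceil N/\alpha\rceil$. Then $\ln n=(1+o(1))L$.

First use these lists as the committees. The term $2\sqrt{\alpha t}+1$ is of lower order because $L\to\infty$. For a known horizon $T$, the best constant step size gives the leading term $\sqrt{\alpha T\ln(n)/2}$ under rule~(i), and $\sqrt{(K-1)T\ln(n)/2}$ under rule~(ii). Rule~(ii) with the step sizes~\eqref{eq:eta} gives the leading term $\sqrt{(K-1)\,t\ln n}$ at all times. Rule~(iii), with a single committee of all experts, gives $\sqrt{0.975\,T\ln N}$ for a known horizon, and in that case $\ln N\le L+\ln2$.

It remains to prove the anytime bound for general graphs. Fix $\eps>0$, let $r=1+\eps$, and choose an integer $M$ with $2r^{(1-M)/2}\le\eps$. Make $M$ committees out of each list, indexed by $j\in[M]$. Committee $j$ uses the step size $c/\sqrt{\tau_j(t)}$, where
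\[
\tau_j(t)=\min\{r^{j+uM}: u\in\mathbb Z,\ r^{j+uM}\ge t\},\qquad c=\sqrt{\frac{8\ln n}{2\alpha-1}} .
\]
All step sizes at time $s$ are at most $c/\sqrt s$, so $\sum_{s\le t}\bar\eta_s\le2c\sqrt t$.

Given $t$, choose $j$ with $\tau:=\tau_j(t)\le rt$. In the rounds $s\in(\tau r^{-M},t]$, committee $j$ has step size $c/\sqrt\tau\le c/\sqrt t$. Its earlier step sizes sum to at most $2c\sqrt{\tau r^{-M}}\le\eps c\sqrt t$. Every expert sits on a committee with index $j$, so Proposition~\ref{prop:ub} gives
\begin{align*}
\frac{\Reg(t,\cA,\cB)}{\sqrt t}
&\le\frac{\sqrt r\,\ln n}{c}+\frac{c\,(1+\eps+2(\alpha-1))}8+2\sqrt{\alpha M}+1\\
&\le(1+\eps)\sqrt{(\alpha-\tfrac12)\ln n}+2\sqrt{\alpha M}+1 .
\end{align*}
Since $M$ depends only on $\eps$, the bound follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

\paragraph{Reduction to a prior.}
Let $\Omega=[m]\times[n]\times\{0,1\}^K$. Each move defines a vector in $\mathbb R^\Omega$ whose $(k,i,\ell)$ entry is the bracketed expression in the lemma minus $c_k+c^*$. Let $\mathcal Z$ be the convex hull of these vectors. If the lemma fails, then $\mathcal Z$ is disjoint from $(-\infty,\eps)^\Omega$. By separation, some probability vector $\nu$ satisfies $\langle\nu,z\rangle\ge\eps$ on $\mathcal Z$. By~\eqref{eq:philb}, the entries of vectors in $\mathcal Z$ are uniformly bounded below. We may therefore perturb $\nu$ to have full support while keeping $\langle\nu,z\rangle>0$ on $\mathcal Z$. So it suffices to find, for each $\nu$ of full support, a random move with $\langle\nu,z\rangle\le0$.

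Draw $(\kappa,\iota,\ell)$ from $\nu$, and put $a^*=a_{\kappa,\iota}$. Define
\[
q_k=\Pr[\kappa=k],\qquad r_{k,a}=\Pr[a^*=a\mid\kappa=k],\qquad p_a=\sum_kq_kr_{k,a},\qquad P_a=\sum_{b\in\Gamma(a)}p_b .
\]
Let $Y_b$ be the restriction of $\ell$ to $\Gamma(b)$. We play $A\sim p$, independently of $(\kappa,\iota,\ell)$, and set
\[
y'_k=\Pr[\kappa=k\mid A,Y_A]^{-1/2},\qquad w'_{k,i}=\Pr[\iota=i\mid\kappa=k,A,Y_A].
\]
Below, sums over $(k,a)$ are restricted to $r_{k,a}>0$. Write
\[
u_{k,a}=\E[\ell(a)]-\E[\ell(a)\mid\kappa=k],\qquad
x_{k,a}=\E[\ell(a)\mid\kappa=k]-\E[\ell(a)\mid\kappa=k,a^*=a].
\]
Then $\E[\ell(A)-\ell(a^*)]=\sum_{k,a}q_kr_{k,a}(u_{k,a}+x_{k,a})$. We pay for the $u$ terms with the change in $y$, and for the $x$ terms with the change in $w$.

\paragraph{The change in $y$.}
We have $\E\phi_\kappa(y)=\sum_k(q_ky_k+1/y_k)\ge2\sum_k\sqrt{q_k}$. Let $\pi_b$ be the law of $Y_b$, and let $\pi_{b,k}$ be its law given $\kappa=k$. By Bayes' rule,
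\[
\E\phi_\kappa(y')=2\sum_k\E\sqrt{\Pr[\kappa=k\mid A,Y_A]}
=2\sum_k\sqrt{q_k}\sum_bp_b\sum_o\sqrt{\pi_b(o)\pi_{b,k}(o)} .
\]
Since $Y_a$ determines $\ell(a)$, Fact~\ref{fact:pinsker} gives $\E[\phi_\kappa(y)-\phi_\kappa(y')]\ge\sum_{k,a}\sqrt{q_k}\,p_au_{k,a}^2$. Using $q_kr_{k,a}\le p_a$, the net contribution of the $u$ terms is at most
\[
\sum_{k,a}\Big(q_kr_{k,a}u_{k,a}-\frac{\sqrt{q_k}\,p_au_{k,a}^2}\zeta\Big)
\le\frac\zeta4\sum_{k,a}\frac{(q_kr_{k,a})^2}{\sqrt{q_k}\,p_a}
\le\frac\zeta4\sum_k\sqrt{q_k}\le\frac{\zeta\sqrt m}4 .
\]
If $m=1$ then every $u_{k,a}$ is zero. In both cases the contribution is at most $c^*$.

\paragraph{The change in $w$.}
Let $I_{k,b}$ be the mutual information between $a^*$ and $Y_b$ given $\kappa=k$. The quantity $\E[\ln(w'_{k,\iota}/w_{k,\iota})\mid\kappa=k]$ is a relative entropy plus $\sum_bp_bI(\iota;Y_b\mid\kappa=k)$, so it is at least $\sum_bp_bI_{k,b}$. It remains to show that
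\[
V:=\sum_kq_k\Big(\sum_ar_{k,a}x_{k,a}-\frac1{\eta_k}\sum_bp_bI_{k,b}\Big)~\le~\sum_kq_kc_k .
\]
Pinsker's inequality gives two bounds:
\begin{equation}\label{eq:info}
I_{k,b}\ge2\sum_{a\in\Gamma(b)}r_{k,a}x_{k,a}^2
\qquad\text{and}\qquad
I_{k,b}\ge\frac{2r_{k,b}\,x_{k,b}^2}{1-r_{k,b}} .
\end{equation}
For the first, condition on each value $a$ of $a^*$ and test with $\ell(a)$. For the second, condition only on whether $a^*=b$ and test with $\ell(b)$. The two conditional means differ from the overall mean by $|x_{k,b}|$ and $r_{k,b}|x_{k,b}|/(1-r_{k,b})$. Terms with $r_{k,b}=1$ have $x_{k,b}=0$ and can be dropped.

For rule~(i), use the first bound and maximize over each $x_{k,a}$. Since $P_a\le1$, Fact~\ref{fact:ind} gives
\[
8V\le\sum_{k,a}\frac{q_kr_{k,a}\eta_k}{P_a}
\le\sum_kq_k\eta_k+\bar\eta\sum_{a:\,p_a>0}p_a\Big(\frac1{P_a}-1\Big)
\le\sum_kq_k\eta_k+(\alpha-1)\bar\eta .
\]
For rule~(ii), use the second bound and $\sum_kq_kr_{k,a}^2\ge p_a^2$:
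\[
8V\le\bar\eta\sum_{k,a}\frac{q_kr_{k,a}(1-r_{k,a})}{p_a}\le\bar\eta\sum_a(1-p_a)=(K-1)\bar\eta .
\]

For rule~(iii) we have $r_{1,a}=p_a$, and we may assume that every $p_a<1$. Let $s$ be the largest mass $p_a+p_{a'}$ of a non-adjacent pair, or $0$ if there is none. For any non-adjacent pair with $p_a>0$, we have $P_a=1-p_{a'}$ and $p_a/P_a\le p_a+p_{a'}\le s$. Hence $p_a/P_a=p_a+p_{a'}p_a/P_a\le p_a+sp_{a'}$. The first bound in~\eqref{eq:info} now gives $8V/\eta_1\le1+s$, which suffices if $s\le0.95$.

If $s>0.95$, average the two bounds in~\eqref{eq:info} to get
\[
\frac{8V}{\eta_1}\le\sum_{a:\,p_a>0}\frac{2p_a}{P_a+p_a/(1-p_a)} .
\]
The heavier arm of the heaviest pair has $p_a\ge0.475$ and contributes at most $0.7$. Its partner contributes at most $1$. The other arms have $P_a\ge0.95$ and total mass at most $0.05$, so they contribute at most $0.11$. The total is below $1.95$. \qed

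\section{Lower bound}\label{sec:lb}

The following theorem implies the lower bounds in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb}
For all feedback graphs,
\[
\inf_\cA\,\limsup_{t\to\infty}\,\sup_\cB\frac{\Reg(t,\cA,\cB)}{\sqrt t}~\ge~(1-o(1))\sqrt{(\alpha-1)L}.
\]
If $G$ has a critical edge, then $\alpha-1$ may be replaced by $\alpha-\frac12$.
\end{theorem}

If $\alpha=1$ then $G$ is paired, and the theorem follows from the fixed-time bound in Section~\ref{sec:fixedlb}. Until that section we assume $\alpha\ge2$. Our adversaries are random, but their choices do not depend on the algorithm's. A lower bound on their expected regret therefore holds for some deterministic sequence of advice and costs.

\paragraph{A detection game.}
Let $X$ be a random symbol with finitely many values, and let $\theta_1,\dots,\theta_d$ be real functions of the symbol. Let $Z=(Z_1,\dots,Z_d)$ have independent, finitely valued coordinates with mean $0$, variance $1$ and $|Z_b|\le2$. In each round $t\le T$, an observer sees $n$ fresh independent copies $X_{t,1},\dots,X_{t,n}$ of $X$. It then chooses a set $O_t\subseteq[d]$ and sees $Z_{t,b}$ for $b\in O_t$. It may use independent private randomness. Let $J_t=\sum_{s\le t}|O_s|$ count its observations.

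Under the law $\Prb_0$, the vector $Z_t$ is a fresh copy of $Z$. Under $\Prb_i$, for $i\in[n]$, its conditional law given the past and the symbols has density
\begin{equation}\label{eq:density}
z\mapsto1+\sum_{b=1}^d\theta_b(X_{t,i})\,z_b
\end{equation}
with respect to the law of $Z$. So $Z_{t,b}$ has conditional mean $\theta_b(X_{t,i})$. Let $\bar\Prb=\frac1n\sum_{i=1}^n\Prb_i$.

\begin{lemma}\label{lem:hide}
For all $\eps\in(0,\frac12)$ and $C\ge1$ there is an $H_0$ with the following property. Let $H\ge H_0\ln\ln(d+15)$ and $n\ge de^H$, and let $T$ be sufficiently large in terms of $\eps,C,d,H$. Suppose that, for some $v>0$ and all $b$ and $x$,
\[
\E\,\theta_b(X)=0,\qquad \E\,\theta_b(X)^2=v,\qquad\Big(\sum_{b'}|\theta_{b'}(x)|\Big)^2\le Cdv,\qquad Tv\le CH .
\]
Let $\cE$ be an event that is determined by the observer's view up to some round $t\le T$, and on which $vJ_t\le2(1-\eps)H$. Then $|\bar\Prb(\cE)-\Prb_0(\cE)|\le\eps$.
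\end{lemma}

The proof is in Section~\ref{sec:hide}. Informally, each observation carries $v/2$ nats, and nothing is visible before $H$ nats have been collected.

\paragraph{A random adversary.}
Let $d=\alpha-1$, and label a maximum independent set $0,1,\dots,d$. Arms $1,\dots,d$ are \emph{risky}. In the \emph{basic construction}, arm $0$ is the only \emph{safe} arm and always costs $\frac12$. If $G$ has a critical edge, we can choose the labels so that some neighbour $0'$ of $0$ is not adjacent to any risky arm. In the \emph{critical construction}, both $0$ and $0'$ are safe. Their costs are $(0,1)$ or $(1,0)$ according to a fresh fair coin. In both constructions all remaining arms are \emph{useless} and cost $1$.

Fix $\eps\in(0,\frac18)$, and define the constants
\[
M=\lceil1/\eps\rceil,\qquad z=\frac\eps{4M},\qquad\omega=\frac{1-\eps}{8\eps z},\qquad Q=\lceil8\omega\rceil .
\]
Let $H$ be a parameter and $n=\lceil de^H\rceil$. An \emph{epoch} is an interval of $T$ rounds, divided into $Q$ equal \emph{slots}. Its scale and its gap are
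\[
S=\sqrt{dHT}\qquad\text{and}\qquad\Delta=\omega S/T .
\]
The epoch has a \emph{team} of $n$ members for each pair $(q,m)$ with $0\le q<Q$ and $m\in[M]$. This team is \emph{active} in slots $q+1,\dots,Q$. Put $\beta=\eps/m$. In every active round, each member independently draws a symbol $X$, which equals each $b\in[d]$ with probability $\beta/d$ and equals $0$ otherwise. In all other rounds its symbol is $0$. The symbol $b\ge1$ recommends risky arm $b$, and the symbol $0$ recommends playing safe.

Under the \emph{null law} $\Prb_0$, the risky costs in the epoch are independent Bernoulli variables with mean $\frac12+\Delta$. Under the \emph{alternative} $(q,m)$, a uniformly random member of that team is \emph{planted}. In its active rounds, the risky costs are drawn according to~\eqref{eq:density} with
\[
Z_b=\frac{\frac12+\Delta-\ell(b)}\sigma,\qquad
\theta_b(x)=\frac{2\Delta}\sigma\Big(\ind[x=b]-\frac\beta d\Big),\qquad\sigma^2=\tfrac14-\Delta^2 .
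\]
This is a valid law when $T$ is large. Given the planted symbol $X$, risky arm $b$ has mean cost
\begin{equation}\label{eq:means}
\tfrac12+\Delta+2\Delta\beta/d-2\Delta\cdot\ind[X=b].
\end{equation}

\paragraph{The tradeoff within an epoch.}
Fix an algorithm. The rounds before the epoch may follow any law, provided that it is the same under the null and the alternatives. Let $J$ be the number of risky costs observed during the epoch, and put $c=\Delta\,\E_0[J]/S$. A safe arm reveals no risky cost, a risky arm reveals one, and a useless arm reveals at most $d$. For large $T$ we have $d\Delta\le\frac12$, and so
\begin{equation}\label{eq:nullcost}
\E_0\sum_{t\text{ in the epoch}}\big(\ell_t(A_t)-\tfrac12\big)~\ge~cS .
\end{equation}
Let $b_{q,m}S$ be the expected regret to the planted member during the epoch under the alternative $(q,m)$. Here we charge that member $\frac12$ whenever its symbol is $0$.

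\begin{lemma}\label{lem:tradeoff}
If $H/\ln\ln(d+15)$ is sufficiently large in terms of $\eps$, and $T$ is sufficiently large in terms of $\eps,d,H$, then
\[
\max_{q,m}b_{q,m}+\eps~\ge~\frac{1-4\eps}{8(c+\eps)} .
\]
\end{lemma}

We prove this in Section~\ref{sec:tradeoff}. First we apply it to a sequence of geometrically growing epochs.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $\gamma\in(0,1)$ and a rational $r\in(1,2)$, and let $s=\sqrt{r-1}$. Choose $\eps\in(0,\frac18)$ so small that
\[
\kappa:=\frac{s^2}2\big(\sqrt{1-4\eps}-\gamma-s\eps\big)-s\eps>0 .
\]
Choose an integer $k^*>1+2\sqrt r/\kappa$. Let $t_k=r^kt_0$, where $t_0$ is large and such that all $t_k$ with $k\le k^*$ are multiples of $Q$. For $k\in[k^*]$, epoch $k$ consists of the rounds in $(t_{k-1},t_k]$. Its scale is $S_k=s\sqrt{dHt_{k-1}}$. Up to time $t_0$, the risky arms cost $1$.

We also use $n_1$ \emph{guides}. In each round, every guide names an independent, uniformly random safe arm. There is one expert for each pair consisting of a guide and a member of some team of some epoch. This expert follows the member when the member's symbol is non-zero, and follows the guide otherwise. The parameters are as follows.
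\begin{itemize}[noitemsep]
\item For the first claim, use the basic construction with $H=\gamma L$, $n_1=1$ and $F=0$.
\item For the second claim, use the critical construction with
\[
H=\frac{2d}{2d+1}\gamma L,\qquad n_1=\big\lfloor e^{\gamma L/(2d+1)}\big\rfloor,\qquad F=\gamma\sqrt{\ln(n_1)/2}.
\]
Here we may assume $\alpha\le1/(1-\gamma)$, so that $n_1\to\infty$. For larger $\alpha$ we have $\alpha-1\ge\gamma(\alpha-\frac12)$, and the basic construction suffices.
\end{itemize}
The number of experts used is $k^*QMnn_1\le2k^*QMd\,e^{\gamma L}$. This is at most $N=\alpha e^L$ for large $L$, and spare experts copy existing ones. By~\eqref{eq:regime}, Lemma~\ref{lem:tradeoff} applies to every epoch once $N$ and then $t_0$ are large.

Let $c_k$ and $b_k$ be the values of $c$ and $\max b_{q,m}$ in epoch $k$, when all earlier epochs follow the null law. Put $C_k=\sum_{j\le k}c_jS_j$. Consider the adversary that follows the null law until time $t_{k-1}$ and then uses the maximizing alternative in epoch $k$. Compare the algorithm with the expert formed by the planted member and the guide that is best at time $t_{k-1}$.

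Up to time $t_{k-1}$, this expert has expected cost at most $t_{k-1}/2-F\sqrt{t_{k-1}}$, by Fact~\ref{fact:max}. The algorithm has expected cost at least $t_{k-1}/2+C_{k-1}$, by~\eqref{eq:nullcost}. During epoch $k$, the chosen guide has mean cost $\frac12$, independently of the symbols. Therefore
\begin{equation}\label{eq:chain}
\sup_\cB\Reg(t_k,\cA,\cB)~\ge~F\sqrt{t_{k-1}}+C_{k-1}+b_kS_k .
\end{equation}

We claim that $C_{k-1}+b_kS_k>\gamma\sqrt{dHt_{k-1}}$ for some $k\le k^*$. Suppose not, and put $y_k=C_k/\sqrt{dHt_k}\ge0$. Then, for every $k\in[k^*]$,
\[
y_{k-1}+sb_k\le\gamma\qquad\text{and}\qquad\sqrt r\,y_k=y_{k-1}+sc_k .
\]
Let $u=\gamma+s\eps-y_{k-1}$. By Lemma~\ref{lem:tradeoff}, we have $u\ge s(b_k+\eps)>0$, so $y_{k-1}<2$. The lemma also gives $c_k+\eps\ge(1-4\eps)s/(8u)$. Using $\sqrt r-1\le s^2/2$ and the AM--GM inequality,
\[
\sqrt r\,(y_k-y_{k-1})~\ge~sc_k-\frac{s^2}2y_{k-1}
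~\ge~s^2\Big(\frac{1-4\eps}{8u}+\frac u2-\frac{\gamma+s\eps}2\Big)-s\eps~\ge~\kappa .
\]
Hence $y_{k^*-1}\ge(k^*-1)\kappa/\sqrt r>2$, a contradiction.

By~\eqref{eq:chain}, the regret at some time $t_k>t_0$ can be made at least $(F+\gamma\sqrt{dH})\sqrt{t_k/r}$. The coefficient $F+\gamma\sqrt{dH}$ equals $\gamma^{3/2}\sqrt{dL}$ in the basic construction. In the critical construction it equals
\[
(1-o(1))\,\gamma\Big(\frac12+d\Big)\sqrt{\frac{\gamma L}{d+1/2}}=(1-o(1))\,\gamma^{3/2}\sqrt{(d+\tfrac12)L}.
\]
The theorem follows, since $t_0$ can be arbitrarily large and $\gamma,r$ arbitrarily close to $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tradeoff}}\label{sec:tradeoff}

Fix a team $(q,m)$, and write $\bar\Prb$ for its alternative. From the first active round on, the algorithm is an observer in the detection game, where $O_t$ is the set of risky arms in $\Gamma(A_t)$. The earlier history, the other teams, the guides and the safe costs serve as the observer's private randomness. We pad the game to length $T$ with rounds in which nothing is observed.

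For large $T$,
\[
v=\frac{4\Delta^2}{\sigma^2}\cdot\frac\beta d\Big(1-\frac\beta d\Big)\le\frac{16\Delta^2\beta}d,
\qquad Tv\le16\omega^2H,
\qquad\Big(\sum_b|\theta_b(x)|\Big)^2\le\frac{16\Delta^2}{\sigma^2}\le\frac{8M}\eps\,dv .
\]
So Lemma~\ref{lem:hide} applies with accuracy $\eps'=1/(8\omega)\le\eps$ and a constant $C$ that depends only on $\eps$. Let $J_t$ count the observations made since the team became active, and put $h=mzS/\Delta$. Then
\[
vh\le16\,\eps z\Delta S/d=16\,\eps z\omega H=2(1-\eps)H .
\]
Let $x_j$ be $\Delta/S$ times the number of risky costs observed in the first $j$ slots of the epoch. For $q'>q$, the event $x_{q'}-x_q\le mz$ says that $J_t\le h$ at the end of slot $q'$. Hence, for every round $t$ in slot $q'$,
\begin{equation}\label{eq:transfer}
\bar\Prb(J_{t-1}\le h)~\ge~\Prb_0(x_{q'}-x_q\le mz)-\eps' .
\end{equation}

Let $X_t$ be the planted symbol. By~\eqref{eq:means}, the planted member always recommends an arm of least conditional mean cost. Every round therefore contributes a non-negative amount to the expected regret. An active round with $X_t\ne0$ and $O_t=\emptyset$ contributes at least $(1-2\eps)\Delta$. Summing over the active rounds,
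\begin{align*}
b_{q,m}S&\ge(1-2\eps)\Delta\;\bar\E\sum_t\ind[J_{t-1}\le h]\,\big(\ind[X_t\neq0]-\ind[O_t\ne\emptyset]\big)\\
&\ge(1-2\eps)\Delta\beta\sum_t\bar\Prb(J_{t-1}\le h)-\Delta(h+1).
\end{align*}
Here we used that $X_t$ is independent of $J_{t-1}$, and that at most $h+1$ rounds have both $J_{t-1}\le h$ and $O_t\ne\emptyset$.

Now divide by $S$ and apply~\eqref{eq:transfer}. Each of the error terms $\omega\eps\eps'$, $\Delta h/S=mz$ and $\Delta/S=\omega/T$ is at most $\eps/4$. Thus
\[
b_{q,m}~\ge~(1-2\eps)\frac{\omega\eps}{mQ}\sum_{q'=q+1}^Q\Prb_0(x_{q'}-x_q\le mz)-\frac{3\eps}4 .
\]
Average this inequality over $(q,m)$ with the weights $2m/(QM(M+1))$, which sum to one. The factor $m$ cancels, and what remains is the count $R$ of Fact~\ref{fact:kernel}. That fact gives
\begin{align*}
\max_{q,m}b_{q,m}&\ge\frac{(1-2\eps)\,\omega\eps}{Q^2M(M+1)}\,\E_0[2R]-\frac{3\eps}4\\
&\ge(1-2\eps)\,\omega\eps z\,\frac M{M+1}\,\E_0\Big[\frac1{x_Q+Mz}\Big]-\frac{2\omega\eps}Q-\frac{3\eps}4 .
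\end{align*}
We have $\omega\eps z=(1-\eps)/8$, $M/(M+1)\ge1-\eps$ and $2\omega/Q\le\frac14$. Also $\E_0x_Q=c$ and $Mz\le\eps$, so Jensen's inequality completes the proof. \qed

\subsection{The lower bound for a fixed horizon}\label{sec:fixedlb}

We now prove the lower bounds in Theorem~\ref{thm:fixed}, for all sufficiently large $T$. Let $\alpha'=\alpha$ if $G$ is paired, and $\alpha'=\alpha-1$ otherwise. Note that $\alpha'\ge1$. Fix $\eps\in(0,\frac18)$, and put
\[
h=(1+\eps)T,\qquad v=2(1-\eps)L/h,\qquad g=\tfrac12\sqrt{\alpha'v}.
\]
Use the detection game with $d=\alpha$, $n=N$, $H=L$ and uniform signs $Z_b$. The symbol $X_{t,i}$ is the advice of expert $i$.
\begin{itemize}[noitemsep]
\item If $G$ is paired, let the edges $\{b^+,b^-\}$, $b\in[\alpha]$, form an induced matching. Let $X$ be uniform on these $2\alpha$ arms, and let $\ell(b^\pm)=(1\mp Z_b)/2$. Set $\theta_b(b^\pm)=\pm2g$, and $\theta_b=0$ elsewhere.
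\item Otherwise, let $X$ be uniform on an independent set labelled $[\alpha]$, and let $\ell(b)=(1-Z_b)/2$. Set $\theta_b(x)=2g(\alpha\ind[x=b]-1)/(\alpha-1)$.
\end{itemize}
All other arms are useless and cost $1$. In both cases Lemma~\ref{lem:hide} applies with $C=4$. Under $\Prb_i$, expert $i$ has conditional mean cost $\frac12-g$ in every round, and no arm has a smaller one.

Let $W=\sum_{t\le T}(\frac12-\ell_t(A_t))$. Under each of $\Prb_0,\dots,\Prb_N$, let $D$ be the sum of the conditional means of these terms, given the past, the advice and $A_t$. Then $W-D$ has mean zero and variance at most $T/4$. Since $g^2T\ge L/3$, Chebyshev's inequality shows that $|W-D|\le\eps gT$ with probability at least $1-\eps/2$ when $L$ is large.

Under $\Prb_0$ we have $D\le0$, and under the other laws $D\le gT$. If $J_T>h$, then useless arms were played at least $\eps T/\alpha$ times, which forces $D\le gT-\eps T/(2\alpha)<0$ for large $T$. Therefore
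\[
\bar\Prb(D>2\eps gT)\le\bar\Prb(W>\eps gT,\ J_T\le h)+\frac\eps2\le\Prb_0(W>\eps gT)+\frac{3\eps}2\le2\eps .
\]
It follows that $\bar\E W=\bar\E D\le4\eps gT$. The expected regret is at least
\[
(1-4\eps)\,gT=(1-4\eps)\sqrt{\frac{1-\eps}{1+\eps}}\sqrt{\frac{\alpha'LT}2},
\]
and $\eps$ was arbitrary. \qed

\section{Proof of Lemma~\ref{lem:hide}}\label{sec:hide}

Let $h=2(1-\eps)H/v$. Modify the observer so that it observes nothing from the first round in which $J_t$ would exceed $h$. The event $\cE$ can be recognized from the modified view, and its probability under each law is unchanged. So we may assume that $J_T\le h$ always, and it suffices to bound by $\eps$ the total variation distance between the views under $\bar\Prb$ and $\Prb_0$. By conditioning on its private randomness, we may also take the observer to be deterministic.

Let $\cF_t$ be generated by the view up to round $t$. Put $\delta^2=Cdv$. Since $\delta^2\le C^2dH/T$, we may assume $\delta\le\eps/32$. Define
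\[
\xi_{t,i}=\sum_{b\in O_t}\theta_b(X_{t,i})Z_{t,b},\qquad
\chi_{t,i}=\sum_{b\in O_t}\theta_b(X_{t,i})^2,\qquad
\Lambda_{t,i}=\prod_{s\le t}(1+\xi_{s,i}).
\]
Then $|\xi_{t,i}|\le2\delta$ and $\chi_{t,i}\le\delta^2$. Integrating the unobserved coordinates out of~\eqref{eq:density} shows that $\Lambda_{t,i}$ is the density of $\Prb_i$ with respect to $\Prb_0$ on $\cF_t$.

Let $\tau_i$ be the first time at which $\Lambda_{t,i}>e^{(1-\eps/4)H}$, and set $u_{t,i}=\Lambda_{t-1,i}\ind[\tau_i\ge t]/n$. These weights are $\cF_{t-1}$-measurable and satisfy
\begin{equation}\label{eq:u}
0\le u_{t,i}\le e^{-\eps H/4}/d,\qquad\E_0\sum_iu_{t,i}\le1 .
\end{equation}

\paragraph{Step 1: the stopped densities average to nearly one.}
Let $U=\frac1n\sum_i\Lambda_{T\wedge\tau_i,i}$. Under $\Prb_0$, the difference $U-1=\sum_t\sum_iu_{t,i}\xi_{t,i}$ is a sum over $t$ of martingale differences. We average first over $Z_t$, then enlarge $O_t$ to $[d]$, and then average over the symbols:
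\[
\E_0(U-1)^2=\sum_t\E_0\sum_{b\in O_t}\Big(\sum_iu_{t,i}\theta_b(X_{t,i})\Big)^2
\le dv\sum_t\E_0\sum_iu_{t,i}^2\le CHe^{-\eps H/4}.
\]
The density of $\bar\Prb$ is $\frac1n\sum_i\Lambda_{T,i}$, which is at least $U-\frac1n\sum_i\Lambda_{\tau_i,i}\ind[\tau_i\le T]$. So the total variation distance is
\begin{equation}\label{eq:tv}
\E_0\Big(1-\frac1n\sum_i\Lambda_{T,i}\Big)_+~\le~\sqrt{CH}\,e^{-\eps H/8}+\frac1n\sum_i\Prb_i(\tau_i\le T).
\end{equation}

\paragraph{Step 2: selecting rounds gives little extra information.}
Let $\rho=\eps^2/48$, and define
\[
g_{t,i}=\chi_{t,i}-(1+\rho)v|O_t|,\qquad\bar g_{t,i}=\E[g_{t,i}\mid\cF_{t-1}].
\]
This conditional expectation involves only the fresh symbols, so it is the same under all the laws. Let $u^+_{t,i}=u_{t,i}\ind[\bar g_{t,i}>0]$ and $Y_{t,b}=\sum_iu^+_{t,i}\big(\theta_b(X_{t,i})^2-(1+\rho)v\big)$. A change of measure gives
\begin{equation}\label{eq:select}
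\frac1n\sum_i\E_i\sum_{t\le T\wedge\tau_i}(\bar g_{t,i})_+
=\E_0\sum_t\sum_iu^+_{t,i}\,g_{t,i}=\E_0\sum_t\sum_{b\in O_t}Y_{t,b}.
\end{equation}

Put $\lambda=\rho e^{\eps H/4}/(Cv)$. By~\eqref{eq:u}, each $\lambda u^+_{t,i}\theta_b(X_{t,i})^2$ lies in $[0,\rho]$. On that interval $e^x\le1+(1+\rho)x$, so independence of the symbols gives $\E_0[e^{\lambda Y_{t,b}}\mid\cF_{t-1}]\le1$. Since $Y\le\rho v+e^{\lambda(Y-\rho v)}/\lambda$ for every real $Y$, the right side of~\eqref{eq:select} is at most
\[
\rho vh+\frac{Td}\lambda e^{-\lambda\rho v}
~\le~2\rho H+\frac{C^2H}\rho\,d\,\exp\Big(-\frac{\rho^2e^{\eps H/4}}C\Big)~\le~3\rho H .
\]
The last inequality holds for large $H_0$, because $e^{\eps H/4}\ge(\ln(d+15))^{\eps H_0/4}$.

Now choose $i$ uniformly and run the game under $\Prb_i$. By Markov's inequality, $\sum_{t\le T\wedge\tau_i}\bar g_{t,i}\le\eps H/4$ except with probability $12\rho/\eps=\eps/4$. Also $|g_{t,i}|\le2\delta^2$, so the stopped martingale $\sum_{t\le T\wedge\tau_i}(g_{t,i}-\bar g_{t,i})$ has variance at most $4T\delta^4\le4(C^2dH)^2/T$. For large $T$ it is at most $\eps H/4$ except with probability $\eps/4$. Hence, except with probability $\eps/2$,
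\begin{equation}\label{eq:chi}
\sum_{t\le T\wedge\tau_i}\chi_{t,i}~\le~(1+\rho)vh+\eps H/2~\le~(2-\eps)H .
\end{equation}

\paragraph{Step 3: the planted density rarely reaches its cap.}
For $|x|\le\frac12$ we have
\[
(1+x)\ln(1+x)\le x+x^2/2+|x|^3\qquad\text{and}\qquad(1+x)\ln^2(1+x)\le x^2 .
\]
Work under $\Prb_i$, and condition on $\cF_{t-1}$ and the symbols of round $t$. By these inequalities, $\ln(1+\xi_{t,i})$ has mean at most $(\frac12+2\delta)\chi_{t,i}$ and second moment at most $\chi_{t,i}$. Sum the centred variables over the rounds $t\le T\wedge\tau_i$ for which $\sum_{s\le t}\chi_{s,i}\le2H$. Whether round $t$ is included is determined by the conditioning, so this sum is a martingale with variance at most $2H$.

If $\tau_i\le T$ and~\eqref{eq:chi} holds, then this sum is at least
\[
(1-\eps/4)H-(\tfrac12+2\delta)(2-\eps)H~\ge~(\eps/4-4\delta)H~\ge~\eps H/8 .
\]
By Chebyshev's inequality, that has probability at most $128/(\eps^2H)$. Combining this with Step~2, the right side of~\eqref{eq:tv} is at most
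\[
\sqrt{CH}\,e^{-\eps H/8}+\frac\eps2+\frac{128}{\eps^2H},
\]
which is at most $\eps$ when $H_0$ is large. \qed

\begin{thebibliography}{99}

\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BC} S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem{Cai} Cai et al., 2026. Cited as stated in J. Calder and N. Drenska, On prediction from expert advice with more than five experts, arXiv:2610.05186, where it is reference 8.

\bibitem{CEEO} N. Cesa-Bianchi, K. Eldowa, E. Esposito, and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

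\bibitem{CIM} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

\bibitem{CHZ} H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. In \emph{ICML}, 2024.

\bibitem{EECC} K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. In \emph{NeurIPS}, 2023.

\bibitem{FHPF} H. Fang, N. J. A. Harvey, V. S. Portella, and M. P. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{GM} A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In \emph{ALT}, 2011.

\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39(3):752--772, 1993.

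\bibitem{HLPR} N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. \emph{Mathematical Statistics and Learning}, 6:87--142, 2023. arXiv:2002.08994.

\bibitem{HLP} N. J. A. Harvey, C. Liaw, and V. S. Portella. Continuous prediction with experts' advice. \emph{Journal of Machine Learning Research}, 25(228):1--32, 2024.

\bibitem{Ito} S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}, 2024.

\bibitem{Kale} S. Kale. Multiarmed bandits with limited expert advice. In \emph{COLT}, 2014.

\bibitem{Lat} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem{LG} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.

\bibitem{LS19} T. Lattimore and C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

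\bibitem{LS20} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.

\bibitem{LZS} F. Liu, Z. Zheng, and N. Shroff. Analysis of Thompson sampling for graphical bandits without the graphs. In \emph{UAI}, 2018.

\bibitem{MS} S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem{RV} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem{XZ} Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. In \emph{ICML}, 2023.

\end{thebibliography}

\end{document}
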